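# Bridging Multi-Task Learning and Meta-Learning at Any Width: Equivalent Training from Logarithmically Many Examples per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task learning (MTL) and gradient-based meta-learning (GBML) are known to make similar predictions in very wide networks, whose features barely move during training. When features are learned, they differ in two ways. GBML differentiates through its inner loop, and MTL on $n$ examples per task has a bias of order $1/n$ that no number of tasks removes. We show that both differences can be removed by giving the training examples complex weights. Take any network with bounded features and Jacobian, any task distribution, and cross-entropy heads with a fixed $\ell_2$ penalty. First-order joint training on $O(\log(1/\epsilon))$ weighted examples per task then estimates, with bias $\epsilon$ and bounded variance, the gradient of $m$-shot GBML for any $m$, or that of MTL with unlimited data. With noisy updates, the entire training trajectories are close in total variation. The logarithm is optimal among all algorithms. For regression with a shared input distribution, two labels per task suffice, and the multi-task loss bounds the excess risk over the best linear adaptation rule at every number of shots simultaneously.

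## 1 Introduction

Multi-task learning trains a shared representation together with one head per task (Caruana, 1997). It needs only first-order updates. Gradient-based meta-learning trains the representation so that a head fitted on a small support set performs well on new examples (Finn et al., 2017; Bertinetto et al., 2019). It optimizes the quantity measured at test time, at the price of a bi-level problem.

Wang, Zhao and Li (2021) connected the two. They observed that the objectives have the same form when each head is fitted and evaluated on the same examples. They also bounded the difference between the predictions of wide networks trained with the squared loss. Their experiments, however, use cross-entropy and networks that learn their features, and their theorem does not cover that setting.

Outside the wide regime there is a statistical obstacle. A head fitted to $n$ examples also fits their noise, so joint training rewards features that help it do so. This is the incidental parameter problem of Neyman and Scott (1948). A query-support split avoids the overfitting, but it optimizes for the number of shots available in training. This leaves the following question.

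> *For networks that learn features, can first-order joint training on a few examples per task do what meta-learning does, or what multi-task learning does with unlimited data?*

We answer yes for $\ell_2$-regularized linear heads. The method is to replace the example weights $1/n$ by complex numbers $c_1,\dots,c_n$. For unlimited data, these satisfy

$$\sum_i c_i=1,\qquad \sum_i c_i^2=\dots=\sum_i c_i^n=0,\qquad |c_i|\le 6/n .$$

The weighted sample fluctuates about as much as an ordinary one, but the first $n$ moments of its fluctuation vanish. The training of a head depends holomorphically on the data, so the remaining bias is exponentially small.

Our contributions are the following.

- *Equivalence of training.* Weighted MTL on a fixed training set follows the same trajectory as second-order GBML with any number of shots, or as MTL with unlimited data (Theorem 1). The number of examples per task is logarithmic in the length of the run and in the accuracy. We assume no large width, realizability, task diversity or shared input distribution.
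- *Optimal number of examples per task.* For a fixed head penalty, $\Theta(\log(1/\epsilon))$ examples per task are necessary and sufficient to select a representation with excess multi-task loss $\epsilon$. Ordinary MTL needs $\Omega(1/\epsilon)$ (Corollary 1 and Theorem 2).
- *Optimal adaptation.* In regression with shared inputs, a network with multi-task loss $\epsilon$ adapts to within $O(\epsilon)$ of the best rule that is linear in the support labels. This holds uniformly over the number of shots (Theorem 3).

## 2 Related Work

**Multi-Task Learning.** General guarantees for learned representations contain a term that decays polynomially in $n$ and does not decrease with the number of tasks (Maurer et al., 2016). Aliakbarpour et al. (2024) and Alon et al. (2024) show that boundedly many examples per task can suffice in realizable classification. The agnostic bound of Aliakbarpour et al., for the zero-one loss, uses order $1/\epsilon^2$ examples per task. Analyses of gradient training with feature learning treat particular models, such as linear representations (Ding et al., 2026) and two-layer networks (Collins et al., 2024).

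**Meta-Learning.** Collins et al. (2022) and Yüksel et al. (2024) analyze ANIL (Raghu et al., 2020) for linear representations. Bai et al. (2021) show that training without a split can be inconsistent in the agnostic case. Obtaining a meta-gradient by giving the query loss a small weight is the idea of equilibrium propagation and of penalty methods (Scellier and Bengio, 2017; Zucchet et al., 2022; Kwon et al., 2023). Our complex *query* weight is the holomorphic version of that idea, due to Laborieux and Zenke (2022). These methods do not reduce the number of support examples needed.

**Bias Reduction.** Jackknife and analytic corrections remove the incidental parameter bias to a fixed order in $1/n$ (Hahn and Newey, 2004; Dhaene and Jochmans, 2015). Dhaene and Weidner (2023) iterate a correction in parametric models. Multilevel estimators (Blanchet and Glynn, 2015) are cheap on average, but need some tasks with very large samples. Koltchinskii and Li (2023) use Taylor estimators with derivatives of high order, and our remainder estimate is in their spirit. Stefanski et al. (2005) cancel Gaussian noise with imaginary noise, and our weights for $n=2$ are of this kind. The zeros of the truncated exponential, which define our weights, are classical (Szegő, 1924). To our knowledge, using them as sample weights to obtain exponentially small bias from a single fit, for every distribution, is new.

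## 3 Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm. The transpose $\top$ never includes conjugation, and $*$ denotes the adjoint.

### 3.1 Networks and Losses

A network has features $\phi_\theta(x)\in\mathbb R^h$ and a head $w\in\mathbb R^{h\times k}$. Its output is $w^\top\phi_\theta(x)$. Width, depth and architecture are arbitrary.

**Assumption 1.** The features are continuously differentiable in $\theta$. On the parameter set, $|\phi_\theta(x)|\le1$, and the Jacobian $J_\theta(x)$ has operator norm at most $\Lambda$.

**Assumption 2.** The loss $\ell(\cdot,y)$ is nonnegative on $\mathbb R^k$, and $\ell(0,y)$ is bounded in $y$. For some $\rho\in(0,1]$ and $G\ge1$, it extends holomorphically to $\{\zeta\in\mathbb C^k:\max_l|\mathrm{Im}\,\zeta_l|<\rho\}$. On this set its gradient and its Hessian $H$ satisfy

$$|\nabla\ell|\le G,\qquad |Hv|^2\le G\,\mathrm{Re}(v^*Hv)\quad\text{for all }v\in\mathbb C^k .$$

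The cross-entropy and logistic losses satisfy Assumption 2 with $\rho=1/4$ and $G=3$, for every $k$ (Appendix A). Throughout, $C$ denotes a large constant that depends only on $\rho$ and $G$ and may change between occurrences.

### 3.2 Multi-Task Learning

A task is a distribution $P$ over examples $z=(x,y)$. Tasks are drawn from an arbitrary distribution $Q$. Fix a head penalty $\alpha\in(0,1]$. For a possibly complex measure $\mu$, define

$$L_\mu(\theta,w)=\int\ell(w^\top\phi_\theta(x),y)\,d\mu(z)+\frac\alpha2\,\mathrm{tr}(w^\top w).$$

Its gradients are

$$\nabla_wL_\mu=\int\phi_\theta\,\nabla\ell^\top d\mu+\alpha w,\qquad \nabla_\theta L_\mu=\int J_\theta^\top w\,\nabla\ell\,d\mu. \tag{1}$$

The multi-task objective is $\mathcal L_{\rm MTL}(\theta)=\mathbb E_{P\sim Q}\min_wL_P(\theta,w)$.

### 3.3 Gradient-Based Meta-Learning

Let $\hat P_m$ be the empirical measure of $m$ examples from $P$, and put $\hat P_\infty=P$. The $m$-shot objective is the expected loss of the adapted head on a fresh example from the same task:

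$$\mathcal L_m(\theta)=\mathbb E\,\ell(\hat w^\top\phi_\theta(x_0),y_0),\qquad \hat w=\arg\min_wL_{\hat P_m}(\theta,w).$$

This is last-layer GBML with an $\ell_2$ regularizer (Bertinetto et al., 2019; Lee et al., 2019). Its gradient involves the inverse Hessian of the inner problem.

### 3.4 Training Protocol

Training has $S$ rounds and starts from parameters $\theta_1$ that are independent of the data. In round $s$, a vector $g_s$ is computed and independent $\mathcal N(0,\sigma^2I)$ noise is added to it. The parameters $\theta_{s+1}$ are a measurable function of $\theta_1$ and the noisy vectors so far. This covers SGD, momentum and Adam. We compare against two ideal processes.

- **Ideal MTL.** Every task $P$ keeps a head $w_P$, initially zero. In each round the head takes $\tau\ge1$ gradient steps on $L_P(\theta_s,\cdot)$, with step size $\lambda\le1/(2G)$. Then $g_s=\mathbb E_P\nabla_\theta L_P(\theta_s,w_P)$.
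- **Ideal $m$-shot GBML.** Here $g_s=\nabla\mathcal L_m(\theta_s)$, including all second-order terms.

## 4 Theoretical Analysis

We first describe the algorithm and prove that it follows both ideal processes. We then show that its number of examples per task is optimal, and finally study adaptation in regression. Full proofs are in Appendix B.

### 4.1 A Family of Weighted Multi-Task Algorithms

For $m\in\{1,2,\dots,\infty\}$, define the weights $c^{(m)}=(c_1,\dots,c_n)$ by

$$\prod_{i=1}^n(1+c_it)=\sum_{j=0}^n\binom mj\Big(\frac tm\Big)^j. \tag{2}$$

For $m=\infty$ the right side means $\sum_{j\le n}t^j/j!$. The weights sum to one and depend only on $n$ and $m$. If $m\le n$, they are $m$ copies of $1/m$ and $n-m$ zeros. For $n=2$ and $m=\infty$, they are $(1\pm\mathrm i)/2$.

The training set has $N$ independent tasks, each with independent examples $z_0,\dots,z_n$. Each task receives a measure $\mu=\sum_{i=0}^nc_i\delta_{z_i}$ and a multiplier $\kappa$, as in Table 1. There $\beta=\alpha\rho/(32G)$, and $\omega$ is uniform on the complex unit circle and drawn once per task.

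*Table 1. The weights select the process that joint training follows.*

| Target | $(c_1,\dots,c_n)$ | $c_0$ | $\kappa$ |
|---|---|---|---|
| Ordinary MTL | $(1/n,\dots,1/n)$ | $0$ | $1$ |
| Ideal MTL | $c^{(\infty)}$ | $0$ | $1$ |
| Ideal $m$-shot GBML | $c^{(m)}$ | $\beta\omega$ | $1/(\beta\omega)$ |

**Weighted MTL.** Each task keeps one complex head $w$, initially zero. Round $s$ has two parts.

1. Each head takes $\tau$ steps $w\leftarrow w-\lambda\nabla_wL_\mu(\theta_s,w)$. A task is discarded permanently as soon as $|\mathrm{Im}\,w|>\rho/4$.
2. The vector used in the protocol of Sec. 3.4 is $\hat g_s=\frac1N\,\mathrm{Re}\sum\kappa\,\nabla_\theta L_\mu(\theta_s,w)$, summed over the remaining tasks.

The hidden layers stay real, and nothing is differentiated through the head updates. The same examples are reused in every round.

### 4.2 Equivalence of MTL and GBML from an Optimization Perspective

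The following lemma is the basis of our main theorem.

**Lemma 1 (Gradients of Weighted MTL).** *Under Assumptions 1 and 2, fix any sequence $\theta_1,\dots,\theta_S$ and either ideal target. Then $\hat g_s$ is an average of $N$ i.i.d. vectors of norm at most $C\Lambda\alpha^{-2}$, and*

$$|\mathbb E\hat g_s-g_s|\le\frac{C\Lambda}{\alpha^3}\Big(S\tau\,e^{-\alpha^2n/C}+e^{-\lambda\alpha\tau/2}\Big).$$

*The second term is absent for ideal MTL. The first is absent for $m$-shot GBML with $m\le n$.*

*Proof Sketch.* Cross-entropy retains a complex form of convexity near the real axis, so the head updates remain contractive there. The gradient contributed by a task is therefore a bounded holomorphic function of its sampling error. We measure that error in a Hilbert norm, which avoids any dependence on dimension. By (2), the Taylor terms of degree at most $n$ have the same expectations as they would with $m$ examples. The remainder is exponentially small. Averaging over $\omega$ extracts the meta-gradient by Cauchy's formula. ∎

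**Theorem 1.** *Under Assumptions 1 and 2, let $\delta\in(0,1)$ and $K=2+\sqrt S\Lambda/(\alpha^3\sigma\delta)$. Suppose that*

$$n\ge C\alpha^{-2}\log(KS\tau),\qquad N\ge CK^2 .$$

*Let the target be one of the following:*

- *ideal MTL, with any $\tau\ge1$;*
- *ideal $m$-shot GBML, with any $m\le\infty$ and $\tau\ge C(\lambda\alpha)^{-1}\log K$.*

*Let $\mathbb P$ be the law of $(\theta_1,\dots,\theta_{S+1})$ under the target. Let $\mathbb P_{\mathcal D}$ be its law under weighted MTL, given the training set and phases $\mathcal D$. Then, for every task distribution,*

$$\mathbb E_{\mathcal D}\,\mathrm{TV}(\mathbb P,\mathbb P_{\mathcal D})\le\delta .$$

**Remark.** The two runs can be coupled so that, with probability at least $1-\delta$, they have identical parameters in every round. They then make identical predictions on every unseen task, however far the features have moved. Every guarantee for an ideal process therefore transfers to weighted MTL. If $\alpha$ is fixed and $S,\tau,\Lambda,1/\sigma,1/\delta$ are polynomial in the input dimension, then polynomially many tasks with logarithmically many examples each suffice.

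*Proof Sketch.* We compute the relative entropy along the ideal trajectory. That trajectory is independent of the data, so Lemma 1 applies even though weighted MTL reuses its examples. Comparing noisy gradient runs in this way is standard; see, for example, Abbe and Sandon (2020). ∎

Lemma 1 also gives a statistical guarantee that does not involve an optimizer.

**Corollary 1.** *Under Assumption 2, let $\Phi$ be a finite family of feature maps bounded in norm by one. Let $\mathcal L$ be $\mathcal L_{\rm MTL}$, or $\mathcal L_m$ for any $m\le\infty$. If $N\ge2$ and $n\ge C\alpha^{-2}\log(N/\alpha)$, there is a selection rule $\hat\phi$ such that, for every task distribution,*

$$\mathbb E\,\mathcal L(\hat\phi)-\min_{\phi\in\Phi}\mathcal L(\phi)\le C\alpha^{-2}\sqrt{\log(2|\Phi|)/N}.$$

### 4.3 Optimality of the Number of Examples per Task

**Theorem 2.** *Consider the logistic loss, any $\alpha\in(0,1]$ and any $n\ge1$. In each part, a learner chooses between two given scalar features.*

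*(a) There is an instance on which minimizing $\mathbb E\min_wL_\mu$, with any nonnegative weights $c_1,\dots,c_n$ summing to one, gives excess $\mathcal L_{\rm MTL}$ at least $1/(18n)$.*

*(b) There are two task distributions such that every learner, given any number of tasks with $n$ examples each, has expected excess $\mathcal L_{\rm MTL}$ at least $(\alpha/C)^Ce^{-C\sqrt\alpha\,n}$ on one of them.*

**Remark.** For fixed $\alpha$, Corollary 1 and part (b) show that $\Theta(\log(1/\epsilon))$ examples per task are necessary and sufficient. Part (b) also shows that a polynomial dependence on $1/\alpha$ is unavoidable. Our bounds place its exponent between $1/2$ and $2$.

*Proof Sketch.* In (a), a useless feature gains more by fitting noise than a weak feature gains by predicting. In (b), the data reveal only $n$ moments of a task parameter. The objective is a multivalued analytic function of that parameter, so polynomials cannot approximate it faster than geometrically. ∎

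### 4.4 Closeness of MTL and GBML from a Functional Perspective

For regression we can compare MTL with the *best possible* linear adaptation rule, and no head penalty is needed.

**Problem Setup.** All tasks share an input distribution $P_X$. A task is a random function $f$, independent of the inputs, with $\mathbb E_ff(x)^2\le1$ for all $x$. Labels equal $f(x)$ plus independent centered noise of variance $\varsigma^2>0$. Since $P_X$ is shared, the quadratic part of the squared loss can be computed from unlabelled inputs. For $\alpha\ge0$ we train with

$$L_\mu(\theta,w)=\tfrac12\mathbb E_{x\sim P_X}(w^\top\phi_\theta(x))^2-\int y\,w^\top\phi_\theta(x)\,d\mu+\tfrac\alpha2w^\top w, \tag{3}$$

and no task is discarded.

**Test Predictions.** Given features $\phi$ and square-integrable multi-task heads $w_f$, put

$$\epsilon=\mathbb E(w_f^\top\phi(x)-f(x))^2,\qquad M=\mathbb E\,w_fw_f^\top,\qquad \tilde\phi=\frac{M^{1/2}\phi}{\max(1,|M^{1/2}\phi|)} .$$

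On an unseen task, $F_{\rm MTL}$ predicts with the minimizer of $\sum_{j=1}^m(w^\top\tilde\phi(x_j)-y_j)^2+\varsigma^2|w|^2$. Write $R_m(F)=\mathbb E(F-y_0)^2$.

Let $F^\star$ minimize $R_m$ among all rules of the form $\sum_{j=1}^ma_j(x_0,\dots,x_m)\,y_j$. This class contains ridge heads, and ANIL with a zero initial head, on *every* feature map. It is known that $F^\star$ is kernel regression with the second moment of the tasks as its kernel; see Konobeev et al. (2021) for the linear Gaussian case.

**Theorem 3.** *(a) Under Assumption 1, with the loss (3) and two examples of weights $(1\pm\mathrm i)/2$, we have $\mathbb E\hat g_s=g_s$ for ideal MTL along every fixed parameter sequence. The expectation of $ww^\top$ also equals that of the ideal heads.*

*(b) For every feature map, every choice of heads and every $m$,*

$$R_m(F_{\rm MTL})-R_m(F^\star)=\mathbb E(F_{\rm MTL}-F^\star)^2\le4(1+\varsigma^{-2})^2\,\epsilon .$$

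*Consequently, if a rule $F_{\rm GBML}$ in the class above has excess risk $\epsilon'$, then*

$$\mathbb E(F_{\rm MTL}-F_{\rm GBML})^2\le8(1+\varsigma^{-2})^2\epsilon+2\epsilon' .$$

**Remark.** The constant does not depend on the number of shots, the dimension or the network. One multi-task model thus competes with meta-learners trained separately for each $m$.

*Proof Sketch.* In (a), every quantity is quadratic in $\mu$. In (b), we let each of $m+1$ exchangeable examples act as the query, and bound the $m+1$ errors together as one matrix. ∎

## 5 Conclusion

With regularized linear heads, MTL and GBML can be run as a single first-order algorithm that differs only in its weights. Logarithmically many examples per task reproduce either ideal process for any architecture, and no method can learn representations with asymptotically fewer.

The results have limits. Theorem 1 transfers what an ideal process achieves, but does not show that this process finds a global minimum. Its saving is in the accuracy, and its cost in $1/\alpha$ is polynomial. We do not treat nonsmooth losses or inner loops over all layers, and we have not tested the method experimentally.

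## References

- Abbe, E. and Sandon, C. On the universality of deep learning. NeurIPS, 2020.
- Aliakbarpour, M., Bairaktari, K., Brown, G., Smith, A., Srebro, N., and Ullman, J. Metalearning with very few samples per task. COLT, 2024.
- Alon, Y., Hanneke, S., Moran, S., and Shalit, U. On the ERM principle in meta-learning. arXiv:2411.17898, 2024.
- Bai, Y. et al. How important is the train-validation split in meta-learning? ICML, 2021.
- Bertinetto, L., Henriques, J., Torr, P., and Vedaldi, A. Meta-learning with differentiable closed-form solvers. ICLR, 2019.
- Blanchet, J. and Glynn, P. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. Winter Simulation Conference, 2015.
- Caruana, R. Multitask learning. Machine Learning, 1997.
- Collins, L., Mokhtari, A., Oh, S., and Shakkottai, S. MAML and ANIL provably learn representations. ICML, 2022.
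- Collins, L. et al. Provable multi-task representation learning by two-layer ReLU neural networks. ICML, 2024.
- Dhaene, G. and Jochmans, K. Split-panel jackknife estimation of fixed-effect models. Review of Economic Studies, 2015.
- Dhaene, G. and Weidner, M. Approximate functional differencing. SERIEs, 2023.
- Ding, S., Du, F., and Fang, C. Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473, 2026.
- Dubrule, O. Cross validation of kriging in a unique neighborhood. Mathematical Geology, 1983.
- Finn, C., Abbeel, P., and Levine, S. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.
- Hahn, J. and Newey, W. Jackknife and analytical bias reduction for nonlinear panel models. Econometrica, 2004.
- Koltchinskii, V. and Li, M. Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint, 2023.
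- Konobeev, M., Kuzborskij, I., and Szepesvári, C. A distribution-dependent analysis of meta-learning. ICML, 2021.
- Kwon, J., Kwon, D., Wright, S., and Nowak, R. A fully first-order method for stochastic bilevel optimization. ICML, 2023.
- Laborieux, A. and Zenke, F. Holomorphic equilibrium propagation computes exact gradients through finite size oscillations. NeurIPS, 2022.
- Lee, K., Maji, S., Ravichandran, A., and Soatto, S. Meta-learning with differentiable convex optimization. CVPR, 2019.
- Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields, 1999.
- Maurer, A., Pontil, M., and Romera-Paredes, B. The benefit of multitask representation learning. JMLR, 2016.
- Neyman, J. and Scott, E. Consistent estimates based on partially consistent observations. Econometrica, 1948.
- Raghu, A., Raghu, M., Bengio, S., and Vinyals, O. Rapid learning or feature reuse? Towards understanding the effectiveness of MAML. ICLR, 2020.
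- Ransford, T. *Potential Theory in the Complex Plane.* Cambridge University Press, 1995.
- Scellier, B. and Bengio, Y. Equilibrium propagation. Frontiers in Computational Neuroscience, 2017.
- Stefanski, L., Novick, S., and Devanarayan, V. Estimating a nonlinear function of a normal mean. Biometrika, 2005.
- Szegő, G. Über eine Eigenschaft der Exponentialreihe. Sitzungsberichte der Berliner Mathematischen Gesellschaft, 1924.
- Wang, H., Zhao, H., and Li, B. Bridging multi-task learning and meta-learning: Towards efficient training and effective adaptation. ICML, 2021.
- Yüksel, O., Boursier, E., and Flammarion, N. First-order ANIL provably learns representations despite overparametrization. ICLR, 2024.
- Zucchet, N., Schug, S., von Oswald, J., Zhao, D., and Sacramento, J. A contrastive rule for meta-learning. NeurIPS, 2022.

# Appendix

## Overview of the Appendix

Appendix A checks Assumption 2 and bounds the weights. Appendices B.1 and B.2 develop the two ingredients of Lemma 1, which is proved in B.3. Appendices B.4 to B.6 prove the remaining results.

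## A More on the Loss and the Weights

### A.1 Cross-Entropy

Let $\ell(\zeta,y)=\log\sum_le^{\zeta_l}-\zeta_y$ with $|\mathrm{Im}\,\zeta_l|<1/4$. Each $e^{\zeta_l}$ has argument in $(-1/4,1/4)$, and so does their sum. Hence $\ell$ is holomorphic. The softmax values $p_l$ satisfy $|\arg p_l|<1/2$ and $\sum_l|p_l|\le1/\cos(1/4)<1.04$. Thus $|\nabla\ell|\le3$.

The Hessian is $H=\sum_{j<l}p_jp_l(e_j-e_l)(e_j-e_l)^\top$. Since $\cos1>1/2$, we have $|p_jp_l|\le2\,\mathrm{Re}(p_jp_l)$. By Cauchy–Schwarz,

$$|Hv|^2\le2\sum_{j<l}|p_jp_l|\cdot\sum_{j<l}|p_jp_l||v_j-v_l|^2\le3\,\mathrm{Re}(v^*Hv).$$

For the logistic loss the Hessian is the scalar $p_1p_2$, and the same bounds apply.

### A.2 Size of the Weights

**Lemma 2.** *If $n\le m\le\infty$, the weights in (2) satisfy $|c_i|\le6/n$.*

*Proof.* Let $|t|\le n/6$. The untruncated function, $(1+t/m)^m$ or $e^t$, has modulus at least $e^{-2|t|}\ge e^{-n/3}$. Its $j$-th coefficient is at most $1/j!$. So the terms of degree above $n$ contribute at most

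$$\sum_{j>n}(n/6)^j/j!\le(e/6)^n<e^{-n/3}.$$

The polynomial (2) therefore has no zero in this disc. Its zeros are the numbers $-1/c_i$. ∎

Every measure $\mu$ in Table 1 thus has total variation at most $7$.

## B Proof

### B.1 Holomorphic Functions of a Weighted Mean

Let $\mathcal H$ be a separable complex Hilbert space. Equip $\mathcal H^{t+1}$ with the maximum of the norms of its blocks.

**Lemma 3.** *Let $\xi_1,\xi_2,\dots$ be i.i.d. centered elements of $\mathcal H^{t+1}$ with $\|\xi_i\|\le b$. Let $T$ be holomorphic with $|T|\le B$ on the open ball of radius $r\le b$. For $n\le m\le\infty$, put*

$$\Delta=\sum_{i=1}^nc^{(m)}_i\xi_i,\qquad\Delta'=\frac1m\sum_{i=1}^m\xi_i,$$

*with $\Delta'=0$ if $m=\infty$. Let $Y$ and $Y'$ be random variables bounded by $B$. Suppose that $Y=T(\Delta)$ whenever $\|\Delta\|\le r/2$, and $Y'=T(\Delta')$ whenever $\|\Delta'\|\le r/2$. Then, for a universal constant $C_0$,*

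$$|\mathbb EY-\mathbb EY'|\le17B(t+1)\,e^{-nr^2/(C_0b^2)} .$$

*Proof.* Write $T=\sum_{p\ge0}T_p$, where $T_p$ is the diagonal of a bounded symmetric $p$-linear form. Cauchy's estimate on complex lines gives $|T_p(D)|\le B(\|D\|/r)^p$ for every $D$.

*Low-degree terms agree.* Let $p\le n\le m<\infty$. Because the $\xi_i$ are i.i.d., the map

$$(a_1,\dots,a_m)\mapsto\mathbb E\,T_p\Big(\sum_ia_i\xi_i\Big)$$

is a symmetric polynomial of degree at most $p$. It is therefore a polynomial in the first $p$ elementary symmetric functions. By (2), these take the same values at $(c_1,\dots,c_n,0,\dots,0)$ and at $(1/m,\dots,1/m)$. Hence

$$\mathbb ET_p(\Delta)=\mathbb ET_p(\Delta').\tag{4}$$

The left side is a polynomial in the coefficients of (2), which converge as $m\to\infty$. The right side tends to $T_p(0)$. So (4) also holds for $m=\infty$.

*The remainder is small.* Let $d\ge1$ and $V=2\|\Delta\|/r$. We claim that

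$$\Big|Y-\sum_{p<d}T_p(\Delta)\Big|\le3BV^d.\tag{5}$$

If $V\le1$, the left side is at most $B\sum_{p\ge d}(V/2)^p$. If $V>1$, it is at most $B+B\sum_{p<d}(V/2)^p$. Both expressions are at most $3BV^d$.

By orthogonality, each block $\Delta_j$ has $\mathbb E\|\Delta_j\|\le b|c|$. Lemma 2 gives $|c|\le6/\sqrt n$. By McDiarmid's inequality,

$$\Pr\big(\|\Delta_j\|\ge b|c|(1+x)\big)\le e^{-x^2/2}.$$

Integrating and summing over blocks gives, with $C_1$ universal,

$$\mathbb EV^d\le(t+1)\Big(\frac{C_1b}{r}\sqrt{d/n}\Big)^d .$$

The same estimates hold for $Y'$ and $\Delta'$.

Take $C_0=\max(1,e^2C_1^2)$ and $d=\lfloor nr^2/(C_0b^2)\rfloor\le n$. If $d=0$, the lemma is trivial. Otherwise (4) and (5) give $|\mathbb EY-\mathbb EY'|\le6B(t+1)e^{-d}$, which implies the claim. ∎

### B.2 Training Dynamics of Complex Heads

Let $\Omega=\{w\in\mathbb C^{h\times k}:|\mathrm{Im}\,w|\le\rho/4\}$. For fixed $\theta$, write $\mathsf M_\mu(w)=w-\lambda\nabla_wL_\mu(\theta,w)$.

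**Lemma 4.** *If $\nu$ is a probability measure, then $\mathsf M_\nu$ is $(1-\lambda\alpha)$-Lipschitz on $\Omega$.*

*Proof.* The derivative of $\mathsf M_\nu$ sends $U$ to $(1-\lambda\alpha)U-\lambda\mathbf HU$, where $\mathbf HU=\int\phi\,(HU^\top\phi)^\top d\nu$. Put $v=U^\top\phi$ and

$$I=\mathrm{Re}\,\mathrm{tr}(U^*\mathbf HU)=\int\mathrm{Re}(v^*Hv)\,d\nu\ge0 .$$

Jensen's inequality and Assumption 2 give $|\mathbf HU|^2\le GI$. Therefore

$$|(1-\lambda\alpha)U-\lambda\mathbf HU|^2\le(1-\lambda\alpha)^2|U|^2-\lambda\big(2(1-\lambda\alpha)-\lambda G\big)I .$$

The last bracket is nonnegative, and $\Omega$ is convex. ∎

Now fix $\theta_1,\dots,\theta_s$ and a real unit vector $v$ in parameter space. Put $t=s\tau$. Let $\phi_j$ be the feature map used in head step $j=0,\dots,t-1$, and put $\phi_t=\phi_{\theta_s}$. Let $w_0,\dots,w_t$ be the heads obtained with a measure $\mu$. Define

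$$\gamma(\mu)=v^\top\nabla_\theta L_\mu(\theta_s,w_t),$$

with $\gamma(\mu)=0$ if the task is discarded. If $\mu$ has total variation at most $7$, then (1) gives $|w_{j+1}|\le(1-\lambda\alpha)|w_j|+7\lambda G$. Hence

$$|w_j|\le7G/\alpha,\qquad|\gamma(\mu)|\le49G^2\Lambda/\alpha.\tag{6}$$

**Lemma 5.** *Let $P$ be a task and $r=\alpha\rho/8$. There are a Hilbert space $\mathcal H$, a map $z\mapsto\Psi(z)\in\mathcal H^{t+1}$ with $\|\Psi(z)\|\le\sqrt2G$, and a holomorphic function $T$ on $\{\|D\|<r\}$ with $|T|\le C\Lambda/\alpha$, such that*

$$\gamma(\mu)=T(D)\quad\text{whenever}\quad D=\int\Psi\,d(\mu-P)\ \text{ has }\ \|D\|<r .$$

*Proof.* *The space.* For a multi-index $a\in\mathbb N^k$, write $|a|=\sum_la_l$. Let

$$\mathcal H=\bigoplus_{a}\ \mathbb C^{2h\times k}\otimes(\mathbb C^h)^{\otimes|a|}.$$

Take $E=(E_a)\in\mathcal H$ and a matrix $u$ with columns $u_1,\dots,u_k$ and $|u|<\rho/4$. Define $E(u)\in\mathbb C^{2h\times k}$ by contracting $E_a$ bilinearly with $\bigotimes_l(2u_l/\rho)^{\otimes a_l}$ and summing over $a$. By Cauchy–Schwarz,

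$$|E(u)|\le\|E\|\prod_l\big(1-4|u_l|^2/\rho^2\big)^{-1/2}\le2\|E\|.\tag{7}$$

The series converges locally uniformly, so it is jointly holomorphic in $(E,u)$. Denote its upper and lower $h$ rows by $E^{\rm up}(u)$ and $E^{\rm low}(u)$.

*The embedding.* Let $w_j^P$ be the real heads obtained with $\mu=P$. Expand

$$\nabla\ell\big((w_j^P)^\top\phi_j(x)+\zeta,\,y\big)=\sum_aq_a\zeta^a,$$

where $q_a\in\mathbb C^k$ depends on $j$ and $z$. Parseval's identity on the torus of radius $\rho/2$ gives $\sum_a|q_a|^2(\rho/2)^{2|a|}\le G^2$.

Let $b_j(x)\in\mathbb R^{2h}$ consist of $\phi_j(x)$ stacked on $J_{\theta_s}(x)v/\Lambda$. Define block $j$ of $\Psi$ by

$$\Psi_j(z)_a=(\rho/2)^{|a|}\;b_j(x)q_a^\top\otimes\phi_j(x)^{\otimes|a|}.$$

Then $\|\Psi_j(z)\|\le\sqrt2G$, and

$$\Psi_j(z)(u)=b_j(x)\,\nabla\ell\big((w_j^P+u)^\top\phi_j(x),y\big)^\top.\tag{8}$$

*The function.* For $\|D\|<r$, set $u_0=0$ and

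$$u_{j+1}=\mathsf M_P(w_j^P+u_j)-\mathsf M_P(w_j^P)-\lambda D_j^{\rm up}(u_j),$$

where $\mathsf M_P$ uses the features $\phi_j$. Lemma 4 and (7) give $|u_{j+1}|\le(1-\lambda\alpha)|u_j|+2\lambda\|D\|$. By induction, $|u_j|\le2\|D\|/\alpha<\rho/4$. So every $u_j$ is well defined and holomorphic in $D$. Put

$$T(D)=v^\top\nabla_\theta L_P(\theta_s,w_t^P+u_t)+\Lambda\,\mathrm{tr}\big((w_t^P+u_t)^\top D_t^{\rm low}(u_t)\big).$$

By (1), (6) and (7), $|T|\le C\Lambda/\alpha$.

If $D=\int\Psi\,d(\mu-P)$, then (1) and (8) show by induction that $w_j=w_j^P+u_j$. The task is never discarded, and $T(D)=\gamma(\mu)$. ∎

### B.3 Proof of Lemma 1

The bound on the summands follows from (6) and $|\kappa|\le C/\alpha$. For the bias, note that $v^\top\mathbb E\hat g_s=\mathrm{Re}\,\mathbb E[\kappa\gamma(\mu)]$.

**Step 1: from $n$ weighted examples to $m$ examples.** Take $m=\infty$ if the target is ideal MTL. Condition on $P$, $z_0$ and $\omega$. We show that

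$$\big|\mathbb E\gamma(\mu)-\mathbb E\gamma(\hat P_m+c_0\delta_{z_0})\big|\le C\Lambda\alpha^{-1}S\tau\,e^{-\alpha^2n/C}.\tag{9}$$

If $m\le n$, the two measures have the same law and the left side is zero.

Otherwise put $\xi_i=\Psi(z_i)-\int\Psi\,dP$, so that $\|\xi_i\|\le3G$. Since $\sum_{i\ge1}c_i=1$,

$$\int\Psi\,d(\mu-P)=\sum_{i=1}^nc_i\xi_i+c_0\Psi(z_0).$$

The analogous identity holds for $\hat P_m+c_0\delta_{z_0}$. Also $\|c_0\Psi(z_0)\|\le\sqrt2G\beta<r/2$. Thus $D\mapsto T(D+c_0\Psi(z_0))$ is holomorphic on the ball of radius $r/2$. Apply Lemma 3 to this function, with $Y$ and $Y'$ the two values of $\gamma$. Its hypotheses hold by Lemma 5 and (6), and it gives (9).

For ideal MTL we have $c_0=0$, $\kappa=1$ and $\mathbb E_P\gamma(P)=v^\top g_s$. This completes the proof in that case.

**Step 2: from the query weight to the meta-gradient.** Condition on $\nu=\hat P_m$ and on $z_0$, and let $|c_0|<2\beta$. Assumption 2 implies $\|H\|_{\rm op}\le G$. By Lemma 4, the map $\mathsf M=\mathsf M_{\nu+c_0\delta_{z_0}}$ has Lipschitz constant at most

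$$1-\lambda\alpha+2\lambda\beta G\le1-\lambda\alpha/2$$

on $\Omega$. Since $\mathsf M_\nu(\mathrm{Re}\,w)$ is real, every $w\in\Omega$ satisfies

$$|\mathrm{Im}\,\mathsf M(w)|\le(1-\lambda\alpha)\rho/4+2\lambda\beta G\le\rho/4 .$$

So $\mathsf M$ maps $\Omega$ to itself for every $\theta$, and the task is never discarded.

At $\theta_s$, the contraction $\mathsf M$ has a fixed point $w(c_0)$, with $|w(c_0)|\le2G/\alpha$. It is a uniform limit of holomorphic iterates, so it is holomorphic in $c_0$. Put

$$\Gamma(c_0)=v^\top\nabla_\theta L_{\nu+c_0\delta_{z_0}}(\theta_s,w(c_0)).$$

After the $\tau$ steps of round $s$, the head is within $C\alpha^{-1}e^{-\lambda\alpha\tau/2}$ of $w(c_0)$. By (1), $\nabla_\theta L_{\nu+c_0\delta_{z_0}}$ is $(C\Lambda/\alpha)$-Lipschitz in $w$ on $\Omega\cap\{|w|\le7G/\alpha\}$. Hence

$$|\gamma(\nu+c_0\delta_{z_0})-\Gamma(c_0)|\le C\Lambda\alpha^{-2}e^{-\lambda\alpha\tau/2}.\tag{10}$$

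Cauchy's formula gives $\mathbb E_\omega[\Gamma(\beta\omega)/(\beta\omega)]=\Gamma'(0)$.

Write $\ell_0(\theta,w)$ for the loss on $z_0$. Differentiating the fixed-point equation $\nabla_wL_\nu+c_0\nabla_w\ell_0=0$ at $c_0=0$ gives

$$\Gamma'(0)=v^\top\Big[\nabla_\theta\ell_0-\nabla_\theta\nabla_wL_\nu\,(\nabla_w^2L_\nu)^{-1}\nabla_w\ell_0\Big].$$

By the implicit function theorem, this is the derivative in direction $v$ of

$$\theta\mapsto\ell_0\big(\theta,\arg\min_wL_\nu(\theta,w)\big).$$

It is bounded by $C\Lambda/\alpha^2$, so its expectation is $v^\top\nabla\mathcal L_m(\theta_s)$.

Multiplying (9) and (10) by $|\kappa|=1/\beta$ and taking the supremum over $v$ proves the lemma. ∎

### B.4 Proofs of Theorem 1 and Corollary 1

**Theorem 1.** Given $\mathcal D$, both $g_s$ and $\hat g_s$ are deterministic functions of $\theta_1,\dots,\theta_s$. Apply the chain rule for relative entropy to the sequence of noisy vectors, and then the data processing inequality:

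$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_{\mathcal D})\le\frac1{2\sigma^2}\sum_{s=1}^S\mathbb E_{\theta\sim\mathbb P}|g_s-\hat g_s|^2 .$$

The law $\mathbb P$ does not depend on $\mathcal D$. We may therefore average over $\mathcal D$ with the trajectory held fixed. Lemma 1 gives

$$\big(\mathbb E_{\mathcal D}|g_s-\hat g_s|^2\big)^{1/2}\le\frac{C\Lambda}{\alpha^3}\Big(S\tau e^{-\alpha^2n/C}+e^{-\lambda\alpha\tau/2}+N^{-1/2}\Big),$$

where the middle term is absent for ideal MTL. If the constant in the theorem is large enough, the right side is at most $\Lambda/(\alpha^3K)\le\sigma\delta/\sqrt S$. Thus $\mathbb E_{\mathcal D}\mathrm{KL}\le\delta^2/2$. Pinsker's and Jensen's inequalities finish the proof. ∎

**Corollary 1.** For each $\phi\in\Phi$, consider the features $\theta\phi$ with $\theta\in[0,1]$, for which $\Lambda=1$. Take $S=1$, $\lambda=1/(2G)$ and $\tau=\lceil C\alpha^{-1}\log(N/\alpha)\rceil$. For each task, compute its summand in $\hat g_1$ at an independent uniform $\theta$. Let $A(\phi)$ be the average over tasks.

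For ideal MTL, Lemma 4 and the envelope theorem show that $g_1$ is within $C\alpha^{-2}e^{-\lambda\alpha\tau}$ of $\partial_\theta\mathcal L_{\rm MTL}(\theta\phi)$. Hence, for either target, Lemma 1 shows that $\mathbb EA(\phi)$ is within $N^{-1/2}$ of

$$\int_0^1\partial_\theta\mathcal L(\theta\phi)\,d\theta=\mathcal L(\phi)-\mathcal L(0).$$

The summands are independent and bounded by $C\alpha^{-2}$. Hoeffding's maximal inequality gives

$$\mathbb E\max_\phi|A(\phi)-\mathbb EA(\phi)|\le C\alpha^{-2}\sqrt{\log(2|\Phi|)/N}.$$

The value $\mathcal L(0)$ does not depend on $\phi$, so any minimizer $\hat\phi$ of $A$ satisfies the claim. ∎

### B.5 Proof of Theorem 2

Here $\ell(\zeta,y)=\log(1+e^{-y\zeta})$ with $y=\pm1$.

**Part (a).** Use a single task in which $y$ is uniform and $x=y$. Let $\phi_1\equiv1$ and $\phi_2(x)=\eta x$, where $\eta^2=\alpha/(2n)$. We use

$$\log2-y\zeta/2\le\ell(\zeta,y)\le\log2-y\zeta/2+\zeta^2/8 .$$

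For $\phi_1$, the true objective is $\log2$. Since $\mathbb E(\sum_ic_iy_i)^2=\sum_ic_i^2\ge1/n$, the expected weighted objective is at most

$$\log2-\frac1{(2+8\alpha)n}\le\log2-\frac1{10n}.$$

For $\phi_2$, the weighted and true objectives coincide. Their value is at least $\log2-\eta^2/(8\alpha)=\log2-1/(16n)$. It is at most $\log2-\eta^2/(2\eta^2+8\alpha)\le\log2-1/(18n)$. So $\phi_1$ is selected, and its excess is at least $1/(18n)$.

**Part (b).** Define

$$\mathsf F(u)=\min_w\big[u\log(1+e^{-w})+w^2/2\big].$$

Let $e_n$ be the error of its best uniform approximation on $[0,1/\alpha]$ by a polynomial $q$ of degree at most $n$.

*Reduction to approximation.* We use the duality behind moment-matching lower bounds (Lepski et al., 1999). It provides probability measures $\pi_0,\pi_1$ on $[0,1/\alpha]$ that have equal moments up to order $n$ and satisfy $\int\mathsf F\,d\pi_1-\int\mathsf F\,d\pi_0=2e_n$.

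A task has parameters $(u_1,u_2)$. Its label $y$ is uniform, and $x=y(b_1,b_2)$, where the $b_j$ are independent Bernoulli$(\alpha u_j)$ variables. For the feature $\phi_j(x)=x_j$,

$$\min_wL_P=\alpha\mathsf F(u_j)+(1-\alpha u_j)\log2 .$$

Draw $(u_1,u_2)$ from either $\pi_0\times\pi_1$ or $\pi_1\times\pi_0$. The probability of any $n$ examples is a polynomial of degree at most $n$ in each $u_j$. The data therefore have the same law in both cases. The better feature differs between the cases, and the wrong choice costs $2\alpha e_n$. So every learner has expected excess at least $\alpha e_n$ in one of them.

*A lower bound on $e_n$.* The minimizer in $\mathsf F(u)$ satisfies $u=U(w):=w(1+e^w)$. For $w\in[0,1/4]$ we have $U(w)\in[0,1]$ and

$$\mathsf F(U(w))=Z(w):=U(w)\log(1+e^{-w})+w^2/2 .$$

The disc $|w-\mathrm i\pi|<3\pi/2$ contains $[0,1/4]$ and $2\pi\mathrm i$. The only zero of $1+e^{-w}$ in its closure is the simple zero $\mathrm i\pi$.

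Slit the disc horizontally from $\mathrm i\pi$, either to the left or to the right. On each slit disc, $Z$ extends from $[0,1/4]$ to a holomorphic function, which we call $Z_+$ or $Z_-$. Both are bounded, because $U(\mathrm i\pi)=0$. At $w=2\pi\mathrm i$ the two branches of the logarithm differ by $2\pi\mathrm i$, and $U=4\pi\mathrm i$. Hence

$$|Z_+(2\pi\mathrm i)-Z_-(2\pi\mathrm i)|=8\pi^2 .$$

On $[0,1/\alpha]$ we have $0\le\mathsf F\le1/\alpha$, so $|q|\le2/\alpha$ there. Put $x=2\alpha u-1$. Bernstein's growth inequality states that

$$|q(u)|\le\frac2\alpha\max_\pm\big|x\pm\sqrt{x^2-1}\big|^n\quad\text{for all }u\in\mathbb C .$$

On the disc, $U$ is bounded by a universal constant. So at $u=U(w)$ the base of this power is at most $1+C\sqrt\alpha$. Thus $q\circ U-Z_\pm$ is bounded by $B=C\alpha^{-1}e^{C\sqrt\alpha n}$ on its slit disc, and by $e_n\le B$ on $[0,1/4]$.

The two-constants theorem (Ransford, 1995) now bounds both functions at $2\pi\mathrm i$ by $e_n^\vartheta B^{1-\vartheta}$. Here $\vartheta>0$ is the smaller of the two harmonic measures of the segment, and is a universal constant. The entire function $q\circ U$ has only one value at $2\pi\mathrm i$, so

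$$8\pi^2\le2e_n^\vartheta B^{1-\vartheta}.$$

Therefore $e_n\ge B^{-1/\vartheta}$, which proves (b). ∎

### B.6 Proof of Theorem 3

**Part (a).** Unrolling the head updates for (3) gives $w=\int y\,\psi(x)\,d\mu$, where $\psi$ is a bounded real function that does not depend on $\mu$. Every entry of $ww^\top$ and of $\nabla_\theta L_\mu$ is therefore a sum of products $(\int A\,d\mu)(\int B\,d\mu)$. Since $c_1+c_2=1$, the expectation of such a product given $P$ is

$$\mathbb E_PA\cdot\mathbb E_PB+(c_1^2+c_2^2)\,\mathrm{Cov}_P(A,B).$$

The second term vanishes because $c_1^2+c_2^2=0$.

**Part (b).** Put $\tilde f(x)=w_f^\top\phi(x)/\max(1,|M^{1/2}\phi(x)|)$. Then

$$\mathbb E_f\tilde f(x)\tilde f(x')=\tilde\phi(x)^\top\tilde\phi(x').$$

For each $x$, $\tilde f(x)$ is the projection of $w_f^\top\phi(x)$ onto the unit ball of $L^2(Q)$, and this ball contains $f(x)$. Hence $\mathbb E(\tilde f-f)^2\le\epsilon$.

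Fix the inputs $x_0,\dots,x_m$. Define linear maps from $\mathbb R^{m+1}$ to square-integrable functions of the task and the noise:

$$Ya=\sum_ja_jy_j,\qquad Ea=\sum_ja_j\big(\tilde f(x_j)-f(x_j)\big),\qquad\tilde Y=Y+E .$$

The matrices $A=Y^*Y$ and $\tilde A=\tilde Y^*\tilde Y$ are both at least $\varsigma^2I$. Their diagonal entries are at most $1+\varsigma^2$.

Let $D$ be diagonal with $D_{ii}=1/(A^{-1})_{ii}\le A_{ii}$, and put $U=A^{-1}D$. Then $U$ has unit diagonal and $AU$ is diagonal. So column $i$ of $U$ gives the residual of the best linear prediction of $y_i$ from the other labels. This is the leave-one-out formula of Dubrule (1983), and it describes $F^\star$ with example $i$ as the query.

Define $\tilde D$ and $\tilde U$ in the same way from $\tilde A$. The columns of $\tilde U$ give the residuals of ridge regression on $\tilde\phi$, that is, of $F_{\rm MTL}$.

The matrix $W=\tilde U-U$ has zero diagonal. In the Hilbert–Schmidt inner product,

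$$\langle YW,YU\rangle=\mathrm{tr}(W^\top D)=0,\qquad\langle\tilde YW,\tilde Y\tilde U\rangle=\mathrm{tr}(W^\top\tilde D)=0 .$$

It follows that

$$\|YW\|_{\rm HS}^2=\langle YW,Y\tilde U\rangle=-\langle YW,E\tilde U\rangle-\langle EW,\tilde Y\tilde U\rangle .$$

We have the three bounds

$$\|\tilde U\|_{\rm op}\le1+\varsigma^{-2},\qquad\|\tilde Y\tilde U\|_{\rm op}=\|\tilde A^{-1/2}\tilde D\|_{\rm op}\le\frac{1+\varsigma^2}{\varsigma},\qquad\|W\|_{\rm HS}\le\frac{\|YW\|_{\rm HS}}{\varsigma}.$$

The first inner product is at most $\|YW\|_{\rm HS}\|E\|_{\rm HS}\|\tilde U\|_{\rm op}$ in absolute value. The second is at most $\|W\|_{\rm HS}\|E\|_{\rm HS}\|\tilde Y\tilde U\|_{\rm op}$. Therefore

$$\|YW\|_{\rm HS}^2\le4(1+\varsigma^{-2})^2\|E\|_{\rm HS}^2 .$$

Take expectations over the inputs. By exchangeability, the left side becomes $(m+1)\,\mathbb E(F_{\rm MTL}-F^\star)^2$. Also $\mathbb E\|E\|_{\rm HS}^2\le(m+1)\epsilon$. This gives the stated bound.

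Finally, given the inputs, the residual of $F^\star$ is orthogonal to all support labels. Every linear rule $F$ therefore satisfies $R_m(F)-R_m(F^\star)=\mathbb E(F-F^\star)^2$. This gives the equality in (b), and the last claim follows from $(a+b)^2\le2a^2+2b^2$. ∎
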